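# Selecting n² Covariates from n Samples: A Sharp Threshold for Operator-Valued Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with continuous multi-way data usually has few samples, but each response is an entire function. The FRCOMA estimator of Xu, Zhang and Zhang selects covariates in this setting through sparse kernel weights. Its known guarantee assumes an irrepresentable condition and consistent estimation of the coefficient functions. We show, with neither assumption, that it can recover order $n^2$ relevant covariates from $n$ samples, and we determine the exact limit. For independent covariates with heterogeneous laws and kernels, the weights become identifiable when $n(n-1)/2$ crosses an explicit threshold. For identically distributed covariates with a common kernel, this is the Donoho–Tanner threshold, whatever the kernel and the covariate space. Above it, the thresholded estimator recovers the support exactly when the coefficient functions are orthonormal. A centered version recovers all but a vanishing fraction of the support when the components are Gaussian processes of high output rank. Below it, no method can distinguish the sparse model from one in which every covariate is relevant.

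## 1 INTRODUCTION

Climate fields, brain images and multimedia signals are functions on multi-dimensional domains. Studies that regress one such object on others often have few samples and many candidate covariates. Xu et al. (2024) proposed FRCOMA for this problem. It gives each of $p$ covariates a separable operator-valued kernel and learns a sparse nonnegative combination of these kernels.

Their support recovery theorem for the joint estimator keeps $p$ fixed. It assumes an irrepresentable condition, and it assumes that the estimated coefficient functions are already consistent. It therefore leaves open how many samples are needed to find $s$ relevant covariates among $p$.

Experience with scalar responses suggests that $n$ must exceed $s$. Functional responses change the count. They have

$$M=n(n-1)/2$$

pairwise inner products, and each can supply an equation for the weights. These equations are strongly dependent, because a covariate enters all of them through only $n$ observations. We prove that they are nevertheless worth as much as $M$ independent Gaussian equations. For identically distributed covariates with a common kernel, the transition occurs at

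$$M=p\,\psi(s/p),\qquad \psi(\rho)=\min_{t}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(\xi-t)_+^2\big\},\tag{1}$$

where $\xi$ is standard normal. For example, $\psi(0.1)\approx0.265$. At $n=50$, the sample size in the first simulation of Xu et al., this asymptotic formula gives about 460 relevant covariates among 4600.

This article makes four contributions. 1) We locate the identifiability threshold, with its exact constant, for heterogeneous kernels and covariates. 2) We prove that the global minimizer of FRCOMA attains it in the model of that simulation. 3) We prove that a centered version attains it for Gaussian process components. 4) We thereby establish Donoho–Tanner universality for kernel Gram matrices, which need have neither independent entries nor a sign-symmetric law.

Section 2 discusses earlier work, and Section 3 rewrites the estimator as a Gram matrix fit. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

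## 2 RELATED WORK

### 2.1 Variable Selection in Additive and Functional Regression

Bach (2008) gave conditions for consistent selection by multiple kernel learning with fixed $p$. High-dimensional guarantees exist for additive models (Huang et al., 2010), functional covariates (Fan et al., 2015; Guo et al., 2023), multivariate responses (Obozinski et al., 2011) and metric-space responses (Yang et al., 2025). These analyses concern fewer relevant covariates than samples.

### 2.2 Sparse Recovery from Covariance Matrices

In linear array models, second moments can identify more sources than there are sensors (Pal and Vaidyanathan, 2015). For random rank-one matrices, Fengler et al. (2021) proved recovery of order $n^2$ components, up to logarithms and unspecified constants. This is the closest earlier result, and the quadratic count comes from that literature.

Chen et al. (2022) reduced identifiability in the rank-one model to a linear program and observed a phase transition numerically. Luo et al. (2024) derived a boundary using a universality heuristic. We know of no proof of a sharp boundary for nonlinear kernels. Our theorem also includes real rank-one matrices with random signs, though not complex ones.

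Regressing an output Gram matrix on input Gram matrices is also the basis of kernel alignment (Cortes et al., 2012).

### 2.3 Universality of Phase Transitions

The curve (1) is the weak threshold of Donoho and Tanner (2005) for nonnegative recovery from Gaussian equations. Universality of such thresholds is known for independent entries (Bayati et al., 2015; Oymak and Tropp, 2018) and independent rows (Abbasi et al., 2019). Dudeja et al. (2024) treat regularized regression using sign invariance. Our equations have none of these properties in general.

Lemma 3 adapts the replacement argument of Montanari and Saeed (2022), restricted to matrices of small operator norm as in Bandeira and Maillard (2023). The remaining work is to remove that restriction and to turn approximate solutions into exact ones. For the latter we use inexact dual certificates, as in Candès and Plan (2011), and the division into sparse and spread vectors of Rudelson and Vershynin (2008).

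## 3 Sparse Operator-Valued Kernel Learning as Gram Matrix Fitting

### 3.1 The Estimator

The responses $y_1,\dots,y_n$ lie in a Hilbert space $\mathcal Y$, such as $L^2([0,1]^d)$. Covariate $l$ takes values in a separable metric space, which carries a continuous positive semidefinite kernel $g_l$ with $g_l(x,x)=1$. Put

$$G_l=\big(g_l(x_i^{(l)},x_j^{(l)})\big)_{i,j\le n},\qquad G_\theta=\sum_{l=1}^p\theta_lG_l .$$

The output operator $T$ is an orthogonal projection of finite rank $\kappa$. For $\lambda_1,\lambda_2>0$, FRCOMA minimizes

$$\|y-(G_\theta\otimes T)u\|^2+\lambda_1\langle u,(G_\theta\otimes T)u\rangle+\lambda_2\sum_l\theta_l\tag{2}$$

over $u\in\mathcal Y^n$ and $\theta\in\mathbb R_+^p$.

### 3.2 The Profile Objective

Let $V=(\langle Ty_i,Ty_j\rangle)_{i,j}$, $\nu=\sqrt{\lambda_2/(n\lambda_1)}$ and $A_\vartheta=G_\vartheta+\sqrt{\lambda_1\lambda_2/n}\,I$.

**Proposition 1.** *A vector $\hat\theta$ is part of a global minimizer of (2) if and only if $\nu\hat\theta$ minimizes the convex function*

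$$J(\vartheta)=\big\|A_\vartheta^{-1/2}(V^{1/2}-A_\vartheta)\big\|_F^2,\qquad\vartheta\in\mathbb R^p_+ .$$

*Proof.* See Appendix 1. □

Similar identities appear in Stoica et al. (2011) and Steffens et al. (2018). The proposition shows that selection depends on whether $G_\theta$ determines $\theta$.

## 4 Theoretical Properties

Throughout, $n\to\infty$ and $\gamma\in(0,1)$ is fixed. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. The true weight vector $\theta^*$ is nonrandom, with support $S$ of size $s$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

### 4.1 Identifiability of the Kernel Weights

For independent copies $x,x'$ of covariate $l$, consider the Hoeffding decomposition

$$g_l(x,x')=m_l+\phi_l(x)+\phi_l(x')+h_l(x,x').$$

Here $m_l=\mathbb Eg_l(x,x')$ and $\phi_l(x)=\mathbb E[g_l(x,x')\mid x]-m_l$. Set $b_l=\{\mathbb Eh_l(x,x')^2\}^{1/2}$. Since $h_l$ is the inner product of centered features, $|h_l|\le4$ and $b_l\le1-m_l\le1$.

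**Assumption 1 (Design).** The $x_i^{(l)}$ are independent, and their law does not depend on $i$. Moreover:

- (a) $b_l\ge\gamma$ for all $l$;
- (b) either $\mathbb E\phi_l^2\ge\gamma$ for all $l$, or $\phi_l=0$ almost surely for all $l$;
- (c) either all $m_l$ are equal, or the empirical variance of $(m_l)_{l\in S}$ is at least $\gamma$.

Parts (b) and (c) exclude borderline sequences. For identically distributed, nonconstant covariates and a fixed Gaussian, Cauchy or exponential kernel, the assumption holds for some $\gamma$. No smoothness or eigenvalue decay is required.

**Assumption 2 (Scaling).** We have $\gamma M\le p\le M/\gamma$ and $\gamma p\le s\le(1-\gamma)p$. Also $\gamma\le\theta_l^*\le1/\gamma$ for $l\in S$.

Define the threshold

$$\Psi=\min_{\alpha_0,\alpha_1\in\mathbb R}\Big\{\sum_{l\in S}(1+t_l^2)+\sum_{l\notin S}\mathbb E(\xi-t_l)_+^2\Big\},\qquad t_l=\frac{\alpha_0+\alpha_1m_l}{b_l}.\tag{3}$$

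It depends on each kernel and covariate law only through $(m_l,b_l)$. When these pairs coincide, $\Psi=p\,\psi(s/p)$.

**Theorem 1 (Sharp Threshold).** *Let Assumptions 1 and 2 hold.*

*(i) If $M\ge(1+\gamma)\Psi$, then w.h.p. every $\theta\in\mathbb R_+^p$ satisfies*

$$n\|\theta-\theta^*\|\le C\Big(\|\Pi\Delta\Pi\|_F+\frac{|\operatorname{tr}\Delta|}{n}\Big),\qquad\Delta=G_\theta-G_{\theta^*}.\tag{4}$$

*In particular, $G_{\theta^*}$ determines $\theta^*$.*

*(ii) If $M\le(1-\gamma)\Psi$, then w.h.p. there is a vector $\theta'$ with $G_{\theta'}=G_{\theta^*}$ and $c\le\theta'_l\le C$ for every $l\le p$.*

*Proof.* See Appendices 2–6. □

In both response models below, the law of the responses given the covariates depends on the weights only through $G_\theta$. Part (ii) therefore says that no procedure can distinguish $\theta^*$ from a model in which all covariates are relevant, even without noise. The alternative $\theta'$ depends on the design and is dense. The statement does not cover procedures that are told $s$.

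### 4.2 Support Recovery by the Joint Estimator

Some restriction on the coefficient functions is unavoidable. If the $G_l$ are invertible, any responses in the range of $T$ can be written as $(G_\theta\otimes T)u$ for every nonzero $\theta\ge0$. We first take the model that generates the one-way simulation of Xu et al. (2024), up to scalar factors.

**Assumption 3 (Orthonormal Coefficient Functions).** We have $y=(G_{\theta^*}\otimes T)u^*+\epsilon$, where $u_1^*,\dots,u_n^*$ are unknown orthonormal elements of the range of $T$.

**Theorem 2 (Exact Support Recovery).** *Let Assumptions 1–3 hold, with $M\ge(1+\gamma)\Psi$. Put*

$$\eta=\Big(\sum_i\|\epsilon_i\|^2\Big)^{1/2}+\sqrt{\lambda_1\lambda_2}.$$

*On an event of high probability that depends only on the covariates, whenever $\eta\le s$, every global minimizer of (2) satisfies*

$$\|\nu\hat\theta-\theta^*\|\le C\eta/n.$$

*If $\eta=o_p(n)$, then w.h.p. $\{l:\nu\hat\theta_l>\gamma/2\}=S$.*

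*Proof.* See Appendix 7. □

Xu et al. assume trace-class noise, $\lambda_1\to0$ and $\lambda_2=o(n)$. These conditions give $\eta=O_p(\sqrt n)$. The Euclidean error over all $p\asymp n^2$ weights is then $O_p(n^{-1/2})$, and the cutoff $n^{-1/4}$ works without knowledge of $\gamma$. The theorem allows $p>M+1$. In that range, the matrix that their irrepresentable condition requires to be positive definite is necessarily singular.

The second model draws the additive components independently.

**Assumption 4 (Gaussian Process Components).** We have $y_i=\sum_lf_l(x_i^{(l)})+\epsilon_i$. The $f_l$ are centered Gaussian processes with covariance kernels $\theta_l^*g_lT$, and $\epsilon_i\sim N(0,\sigma^2T)$ with $\sigma$ fixed. These objects are independent of each other and of the covariates.

Here we apply (2) to the centered responses and to the normalized Gram matrices

$$K_l=\Pi G_l\Pi/\tau_l,\qquad\tau_l=\operatorname{tr}(\Pi G_l\Pi)/(n-1).$$

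We use the explicit tuning

$$\lambda_1=\frac{\operatorname{tr}(\Pi V\Pi)}{\kappa(n-1)},\qquad\lambda_2=\frac{\kappa(n-1)}4,$$

and report $\tilde\theta_l=\hat\theta_l/\tau_l$.

**Theorem 3 (Recovery of Independent Components).** *Let Assumptions 1, 2 and 4 hold, with all $m_l$ equal and $M\ge(1+\gamma)\Psi$. If $\kappa/n^2\to\infty$, then*

$$\frac{\|\tilde\theta-\theta^*\|}{\|\theta^*\|}=O_p\Big(\frac n{\sqrt\kappa}+\sqrt{\frac{\log n}n}\Big).$$

*Consequently, $\{l:\tilde\theta_l>\gamma/2\}$ differs from $S$ in $o_p(s)$ indices.*

*Proof.* See Appendix 8. □

## 5 CONCLUSION

In the two models studied here, the effective sample size for selecting covariates is the number of pairs of samples. Identifiability of the kernel weights has the sharp threshold (3), and sparse operator-valued kernel learning attains it.

The results require independent covariates, $s\asymp p\asymp n^2$, and a final thresholding step. The exact boundary for dependent covariates remains open, as does the boundary for $p\gg n^2$.

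## Appendix 1 - Proof of Proposition 1

For fixed $\theta$, a minimizer is $u=(G_\theta\otimes T+\lambda_1I)^{-1}y$. Since $T$ is a projection and $\operatorname{tr}G_l=n$, the minimum equals

$$\lambda_1\operatorname{tr}\{V(G_\theta+\lambda_1I)^{-1}\}+\frac{\lambda_2}n\operatorname{tr}G_\theta$$

plus a constant. Substitute $G_\theta+\lambda_1I=A/\nu$, where $A=A_{\nu\theta}$. Up to a constant, this gives $\lambda_1\nu\{\operatorname{tr}(VA^{-1})+\operatorname{tr}A\}$. The expression in braces is convex in $A$ and equals $J(\nu\theta)+2\operatorname{tr}V^{1/2}$. □

## Appendix 2 - Properties of Random Gram Matrices

Besides standard scalar and matrix concentration inequalities (Tropp, 2012), we use five published results.

**(F1)** (Rio, 2009.) Martingale differences satisfy $\|\sum D_j\|_{L^k}^2\le(k-1)\sum\|D_j\|_{L^k}^2$ for $k\ge2$.

**(F2)** (Adamczak et al., 2011, Section 3.) Let $X_1,\dots,X_p\in\mathbb R^D$ be independent and centered, with $p\asymp D$ and $\|\langle q,X_l\rangle\|_{L^k}\le Ck\|q\|$ for all $q$ and $k\ge2$. Then every set of at most $cp$ columns has singular values in $[\sqrt D/2,2\sqrt D]$, except with probability at most

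$$Ce^{-c\sqrt D}+C\,\mathbb P\Big(\max_l\big|\|X_l\|^2/D-1\big|\ge1/4\Big).$$

**(F3)** (Bai and Zhou, 2008.) Take proportionally many independent isotropic columns $X_l\in\mathbb R^D$. Suppose $\operatorname{Var}(X_l^\top AX_l)=o(D^2)$, uniformly in $l$ and $\|A\|_{op}\le1$. Then their sample covariance matrix obeys the Marchenko–Pastur law.

**(F4)** (de Jong, 1987.) Let $X=\sum_{i<j}w_{ij}(x_i,x_j)$ have variance one. Suppose the $x_i$ are independent and each term has conditional mean zero given either argument. If $\max_i\sum_j\mathbb Ew_{ij}^2\to0$ and $\mathbb EX^4\to3$, then $X\Rightarrow N(0,1)$.

**(F5)** (Gordon's inequality, in the form of Thrampoulidis et al., 2015.) Let the matrix $N$ and the vectors $\xi,\xi'$ have independent standard normal entries. If $u,v$ range over compact sets and $\chi$ is continuous, then

$$\mathbb P\Big(\min_u\max_v\{v^\top Nu+\chi(u,v)\}<0\Big)\le2\,\mathbb P\Big(\min_u\max_v\{\|u\|\langle\xi',v\rangle+\|v\|\langle\xi,u\rangle+\chi(u,v)\}\le0\Big).$$

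**Notation.** For a symmetric matrix $A$, let $\vec A\in\mathbb R^M$ list its entries above the diagonal. For $q\in\mathbb R^M$, let $Q$ be the symmetric matrix with zero diagonal and $\vec Q=q$. Define $Bq=Q\mathbf 1$, so that $(B^\top v)_{ij}=v_i+v_j$.

Let $P$ be the orthogonal projection onto $\mathcal E=\ker B$, which has dimension $M-n$. It annihilates matrices of the form $v\mathbf 1^\top+\mathbf 1v^\top$. Hence $\|P\vec A\|\le\|\Pi A\Pi\|_F$.

Let $H_l\in\mathbb R^M$ and $\Phi_l\in\mathbb R^n$ collect the sample values of $h_l$ and $\phi_l$. Then

$$\vec G_l-m_l\mathbf 1=H_l+B^\top\Phi_l.$$

The two terms are uncorrelated, with covariances $b_l^2I$ and $(\mathbb E\phi_l^2)B^\top B$. Set $\Sigma=I+B^\top B$ in the first case of Assumption 1(b), and $\Sigma=I$ in the second. Define

$$W_l=\Sigma^{-1/2}(\vec G_l-m_l\mathbf 1)/b_l,\qquad Z_l=PW_l=P\vec G_l/b_l=PH_l/b_l .$$

Let $a_l=1/b_l$ if all $m_l$ are equal, and $a_l=(1,m_l)^\top/b_l$ otherwise. Write $W,Z,a$ for the matrices with these columns. Assumptions 1 and 2 give

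$$\|a_l\|\le C,\qquad\sum_{l\in S}a_la_l^\top\succeq cpI.\tag{A1}$$

Taking zero coefficients in (3) shows that $s\le\Psi\le p$. By (A1), the minimum is attained at some $t=a^\top\alpha$ with $\|\alpha\|\le C$. From now on, $t$ denotes this vector.

**Lemma 1.**

*(a) $W_l$ is centered and has covariance at least $cI$. Also $\|W_l\|^2\le Cp$ and $\|\langle q,W_l\rangle\|_{L^k}\le Ck\|q\|$ for $k\ge2$. The vector $Z_l$ is isotropic on $\mathcal E$.*

*(b) W.h.p., $\|Z\|_{op}\le\|W\|_{op}\le C\sqrt p$, and $\|Zd\|\ge c\sqrt p\|d\|$ for all $d$ with at most $cp$ nonzero entries. Moreover, $\mathbb E\|W\|_{op}^2\le Cp$.*

*(c) Take $k\asymp M$ independent columns, each distributed as some $Z_l$, with $k/M$ bounded away from one. Then all but $o_p(p)$ of their $\min(k,M-n)$ singular values exceed $c_0\sqrt p$, for a constant $c_0>0$.*

*(d) $\max_l|\tau_l-(1-m_l)|=o_p(1)$.*

*Proof.* (a) The sums $\sum_{i<j}q_{ij}h_l(x_i,x_j)$ are martingale differences in $j$. Given $x_j$, each is a sum of independent, centered, bounded terms. Two applications of (F1) give $\|\langle q,H_l\rangle\|_{L^k}\le4k\|q\|$. One application bounds linear forms in $\Phi_l$. The claims follow from the covariance formula, using $\|\Sigma^{-1/2}B^\top\|_{op}\le1$ when $\Sigma\ne I$.

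(b) By bounded differences, $\|H_l\|^2/(b_l^2M)$ is within any fixed distance of one, except with probability $Ce^{-cn}$. Both $\|(I-P)H_l\|^2$ and $\|(I-P)W_l\|^2$ are sums of $n$ squares of subexponential variables. Each exceeds a fixed multiple of $M$ with probability at most $Cne^{-c\sqrt n}$.

Thus (F2) applies to both $Z$ and $W$, with superpolynomially small failure probability. Splitting the columns into boundedly many groups bounds the operator norms. The deterministic bound $\|W\|_{op}^2\le Cp^2$ then gives the expectation bound.

(c) Resampling $x_i$ changes only the $n-1$ entries of $H_l$ that involve $i$, each by a bounded amount. For symmetric $A$ with $\|A\|_{op}\le1$, the Efron–Stein inequality gives

$$\operatorname{Var}(H_l^\top AH_l)\le Cn\,\mathbb E\|AH_l\|^2+Cn^3\le Cn^3 .$$

Apply (F3) along subsequences on which $k/M$ converges.

(d) The mean off-diagonal entry of $G_l$ equals $1-\tau_l$. Use bounded differences and a union bound. □

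## Appendix 3 - Comparison with Gaussian Columns

Let $N_1,\dots,N_p$ be independent standard Gaussian vectors in $\mathcal E$, independent of the covariates. Let $N$ be the matrix with these columns, and put

$$\mathcal D=\{q\in\mathcal E:\|q\|\le1,\ \|Q\|_{op}\le n^{-1/9}\}.$$

Let $r_l$ be any symmetric function of $x_1^{(l)},\dots,x_n^{(l)}$ with $\mathbb Er_l^2\le C$.

**Lemma 2.** *Fix $k$. Uniformly in $l$ and $q_1,\dots,q_k\in\mathcal D$, the bounded-Lipschitz distance between the laws of $(r_l,(\langle q_j,Z_l\rangle)_{j\le k})$ and $(r_l,(\langle q_j,N_l\rangle)_{j\le k})$ tends to zero.*

*Proof.* By tightness, it suffices to compare characteristic functions along arbitrary sequences. Let $q$ be a linear combination of the $q_j$ with fixed coefficients. Then $\|q\|\le C$ and $\|Q\|_{op}\to0$.

In the expansion of $\mathbb E\langle q,H_l\rangle^4$, only four-edge multigraphs without a vertex of degree one contribute. They are pairs of doubled edges (possibly equal), triangles with one doubled edge, and four-cycles. Disjoint pairs give the main term. The other contributions are controlled by

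$$\sum_i\Big(\sum_jQ_{ij}^2\Big)^2,\qquad\Big|\sum_{i,j}Q_{ij}^2(Q^2)_{ij}\Big|,\qquad\operatorname{tr}Q^4 .$$

Each is at most $\|Q\|_{op}^2\|Q\|_F^2$. Hence $\mathbb E\langle q,Z_l\rangle^4=3\|q\|^4+o(1)$. Also $\max_i\sum_jQ_{ij}^2\to0$. By (F4), or trivially if $\|q\|\to0$,

$$\mathbb Ee^{i\langle q,Z_l\rangle}=e^{-\|q\|^2/2}+o(1).\tag{A2}$$

Let $q^\pi$ be $q$ with the samples relabeled by a uniform random permutation $\pi$. The entries of $\mathbb E_\pi q^\pi(q^\pi)^\top$ depend only on the size of the intersection of their two index pairs. This matrix is therefore a combination of $I$, $B^\top B$ and $\mathbf 1\mathbf 1^\top$, so it is scalar on $\mathcal E$. For independent $\pi,\pi'$ it follows that

$$\mathbb E\langle q^\pi,q^{\pi'}\rangle^2=\|q\|^4/(M-n)\to0.$$

Put $X=\mathbb E_\pi e^{i\langle q^\pi,Z_l\rangle}-e^{-\|q\|^2/2}$. Applying (A2) to $q^\pi$ and $q^\pi-q^{\pi'}$ gives $\mathbb E|X|^2\to0$. Since $r_l$ is symmetric, for every real $z$,

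$$\mathbb E\,e^{izr_l}\big(e^{i\langle q,Z_l\rangle}-e^{-\|q\|^2/2}\big)=\mathbb E\,e^{izr_l}X\to0.\qquad\square$$

**Lemma 3.** *If the functions $\ell_l$ are $C$-Lipschitz and $|\ell_l(0)|\le C$, then*

$$\mathbb E\min_{q\in\mathcal D}\frac1p\sum_l\ell_l(\langle q,Z_l\rangle+r_l)-\mathbb E\min_{q\in\mathcal D}\frac1p\sum_l\ell_l(\langle q,N_l\rangle+r_l)\to0.$$

*Proof.* We make three approximations in both problems. They use Lemma 1(b) and $\mathbb E\|N\|_{op}^2\le Cp$.

1. Clip each loss to $[-L,L]$. The pointwise error is at most $\ell_l^2/L$, so the expected minimum changes by at most $C/L$.
2. Replace $\mathcal D$ by a $\delta$-net inside it with at most $(3/\delta)^M$ points. This costs at most $C\delta$.
3. Replace the minimum by $-(\beta p)^{-1}\log\sum_q\exp(-\beta\sum_l\ell_l)$. This costs at most $C\beta^{-1}\log(3/\delta)$.

Now replace $Z_l$ by $N_l$, one index at a time. Given the other columns and offsets, the term that depends on index $l$ is

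$$-\frac1{\beta p}\log\int e^{-\beta\ell_l(\langle q,Z_l\rangle+r_l)}\,\mu_l(dq),$$

where $\mu_l$ is a fixed probability measure on $\mathcal D$.

The integral lies in $[e^{-\beta L},e^{\beta L}]$, where the logarithm is a uniform limit of polynomials. Its $k$-th power is an average of uniformly bounded Lipschitz functions of $r_l$ and $k$ projections of $Z_l$. By Lemma 2, each replacement changes the expectation by $o(1/p)$, uniformly in $l$. Sum over $l$, and then choose $L,\delta,\beta$ to make the three approximation errors arbitrarily small. □

## Appendix 4 - Two Invertibility Bounds

Write $\widetilde W_l=(W_l,a_l)$.

**Lemma 4.**

*(a) If $s\le M/(1+\gamma)$, then w.h.p. $\|Zd\|+\|d_{S^c}\|_1\ge c\sqrt p\|d\|$ for all $d\in\mathbb R^p$.*

*(b) If $M\le(1-\gamma)p$, then w.h.p. $\sum_l|\langle v,\widetilde W_l\rangle|\ge cp\|v\|$ for all $v$.*

*Proof.* Both parts use subspaces $\mathcal V_U$ of dimension at most $2\delta p$, indexed by sets $U\subset\{1,\dots,p\}$ with $|U|\le\delta p$. Their unit balls have $\varepsilon$-nets with at most

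$$(e/\delta)^{\delta p}(3/\varepsilon)^{2\delta p}\tag{A3}$$

points in total. For fixed $\varepsilon$, the exponential rate in (A3) tends to zero with $\delta$. We choose $\varepsilon$ small first, and then $\delta$.

(a) It suffices to exclude unit vectors $d$ with $\|Zd\|\le\varepsilon\sqrt p$ that are supported on $S\cup U$, where $U\subset S^c$ and $|U|\le\delta p$. Indeed, for general $d$, deleting the $\lfloor\delta p\rfloor$ largest entries of $d_{S^c}$ leaves a remainder of norm at most $\|d_{S^c}\|_1/\sqrt{\delta p}$. The operator norm bound handles this remainder.

Suppose such a unit vector exists. For small $\varepsilon$, Lemma 1(b) keeps it at distance at least a constant $c_1$ from all $cp$-sparse vectors. Hence at least $cp$ of its entries have magnitude at least $c_1/\sqrt p$. For small $\delta$, half of these lie in $S$.

Split $S$ deterministically into boundedly many blocks of size at most $(M-s)/2$. Some block contains $c_2p$ of these entries. By a union bound, we may fix that block.

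Generate the columns of this block in two stages. First draw two independent copies of each column. Then toss a fair coin to retain one copy. Before the tosses, the columns belonging to $S$ number at most $(M+s)/2$.

Adjoin the columns in $U$, and let $\mathcal V_U$ be the span of the right singular vectors with singular value below $c_0\sqrt p$. By Lemma 1(c) and interlacing, w.h.p. $\dim\mathcal V_U\le2\delta p$ for all $U$. These spaces and their nets do not depend on the coins.

Extend $d$ by zero on the discarded copies. Its distance from $\mathcal V_U$ is at most $\varepsilon/c_0$, so some net point $v$ has $\|v-d\|\le C\varepsilon$. Call an entry of $v$ *large* if its magnitude is at least $c_1/(2\sqrt p)$. For small $\varepsilon$:

- at least $c_2p/2$ pairs of copies contain a large entry;
- at most $c_2p/8$ discarded copies carry a large entry.

For a fixed $v$ with the first property, the second has probability at most $e^{-c_3p}$ over the coins. A union bound using (A3) proves (a).

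(b) By (A1), there is a set $I\subset S$ with $|I|\le(p-M)/2$ and $\sum_{l\in I}a_la_l^\top\succeq cpI$. A random subset of small constant density has these properties. Fix such a set.

For fixed $v$ with $1/2\le\|v\|\le1$, the second moments of $\langle v,\widetilde W_l\rangle$ over $l\in I$ sum to at least $cp$. The fourth moments are bounded. The Paley–Zygmund and Hoeffding inequalities give

$$\#\{l\in I:|\langle v,\widetilde W_l\rangle|\ge c_4\}\ge c_4p\tag{A4}$$

with probability at least $1-e^{-c_5p}$.

For $U\subset I^c$ with $|U|\le\delta p$, let $\mathcal V_U$ be the span of the eigenvectors of $\sum_{l\in I^c\setminus U}\widetilde W_l\widetilde W_l^\top$ with eigenvalue below $c_0^2p$. The space $\mathcal E$ has codimension at most $n+2$ here. Lemma 1(c) and interlacing therefore give $\dim\mathcal V_U\le2\delta p$ for all $U$, w.h.p. These spaces are independent of the columns in $I$. By (A3), w.h.p. (A4) holds at every net point of norm at least $1/2$.

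Suppose a unit vector $v$ has $\sum_l|\langle v,\widetilde W_l\rangle|\le\varepsilon\delta p$. At most $\delta p$ terms exceed $\varepsilon$; let $U$ index those in $I^c$. Then $v$ is within $\varepsilon/c_0$ of $\mathcal V_U$, and hence within $C\varepsilon$ of a net point $v'$.

By the operator norm bound, $|\langle v',\widetilde W_l\rangle|\ge c_4$ for at most $(\delta+C\varepsilon^2)p$ indices. For small $\varepsilon$ and $\delta$, this contradicts (A4). □

## Appendix 5 - Proof of Theorem 1(i)

**Step 1: a Gaussian certificate.** For a small constant $\zeta>0$, let $\mathcal C=\prod_l\mathcal C_l$, where

$$\mathcal C_l=\{t_l\}\quad(l\in S),\qquad\mathcal C_l=(-\infty,t_l-\zeta]\quad(l\notin S).$$

A standard Gaussian vector $\xi\in\mathbb R^p$ satisfies $\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le\Psi+C\zeta p\le(1-c)M$. The support function of $\mathcal C$ is finite exactly when $d_{S^c}\ge0$. There it equals

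$$\chi(d)=\langle t,d\rangle-\zeta\|d_{S^c}\|_1.$$

Suppose no $q$ in the unit ball of $\mathcal E$ has $N^\top q\in\mathcal C$. Strict separation gives a unit vector $d$ with $d_{S^c}\ge0$ and $\|Nd\|+\chi(d)<0$. Every such unit vector satisfies $\langle\xi,d\rangle-\chi(d)\le\operatorname{dist}(\xi,\mathcal C)$. By (F5), the probability of this event is at most

$$2\,\mathbb P\big(\|\xi'\|\le\operatorname{dist}(\xi,\mathcal C)\big),$$

where $\xi'$ is standard Gaussian in $\mathcal E$. This tends to zero by Gaussian concentration.

Thus w.h.p. such a $q$ exists. The one of least norm has a rotation-invariant law in $\mathcal E$. For a unit vector $z\in\mathbb R^n$, the functional $q\mapsto z^\top Qz$ has norm at most $\sqrt2$. Spherical concentration and a $1/4$-net of $9^n$ vectors $z$ show that w.h.p. $q\in\mathcal D$.

**Step 2: transfer to Gram matrices.** Set $\ell_l(x)=\operatorname{dist}(x,\mathcal C_l)$ and $r_l=0$. The Gaussian minimum in Lemma 3 is bounded, and it vanishes w.h.p.

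Let $\hat q$ minimize $\sum_l\ell_l(\langle q,Z_l\rangle)$ over $\mathcal D$, and put $e_l=\ell_l(\langle\hat q,Z_l\rangle)$. Lemma 3 gives $\mathbb E\sum_le_l=o(p)$.

Let $q_{-l}$ be the least-norm minimizer when term $l$ is omitted. Comparing the two optimality inequalities gives $e_l\le\ell_l(\langle q_{-l},Z_l\rangle)$. Since $q_{-l}$ is independent of $Z_l$, Lemma 1(a) gives $\mathbb Ee_l^3\le C$. Therefore

$$\|e\|^2\le\Big(\sum_le_l\Big)^{1/2}\Big(\sum_le_l^3\Big)^{1/2}=o_p(p).$$

**Step 3: the error bound.** For all $d$ with $d_{S^c}\ge0$,

$$-\|Zd\|\le\langle\hat q,Zd\rangle\le\langle t,d\rangle-\zeta\|d_{S^c}\|_1+\|e\|\|d\|.$$

Lemma 4(a) applies because $s\le\Psi$. Combining the two inequalities and absorbing the last term gives, w.h.p. for all such $d$,

$$\sqrt p\,\|d\|\le C\big(\|Zd\|+|\langle t,d\rangle|\big).$$

Take $d_l=b_l(\theta_l-\theta_l^*)$. Then $\|Zd\|=\|P\vec\Delta\|\le\|\Pi\Delta\Pi\|_F$. The quantity $\langle t,d\rangle$ is a bounded combination of $\sum_l(\theta_l-\theta_l^*)$ and $\sum_lm_l(\theta_l-\theta_l^*)$. Moreover,

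$$\sum_l(\theta_l-\theta_l^*)=\frac{\operatorname{tr}\Delta}n,\qquad\sum_l\tau_l(\theta_l-\theta_l^*)=\frac{\operatorname{tr}(\Pi\Delta\Pi)}{n-1}.\tag{A5}$$

By Lemma 1(d), replacing $m_l$ by $1-\tau_l$ costs $o_p(\sqrt p)\|d\|$, uniformly in $d$. This can be absorbed as well. Since $\sqrt p\asymp n$ and $b_l\ge\gamma$, inequality (4) follows. □

## Appendix 6 - Proof of Theorem 1(ii)

**Step 1: a Gaussian null vector.** Let $\mathcal H=[-L,L]^S\times[1,L]^{S^c}$. We claim that, for a large constant $L$, w.h.p. some $d\in\mathcal H$ has $Nd=0$ and $ad=0$.

For a standard Gaussian vector $\xi\in\mathbb R^p$, define $d^\circ_l=\xi_l-t_l$ on $S$ and $d_l^\circ=(\xi_l-t_l)_+$ off $S$. The first-order condition in (3) is $a\,\mathbb Ed^\circ=0$. Also

$$\mathbb E\|d^\circ\|^2=\Psi,\qquad\langle\xi,d^\circ\rangle=\|d^\circ\|^2+\langle t,d^\circ\rangle.$$

By the law of large numbers, $ad^\circ=o_p(p)$ and $\langle\xi,d^\circ\rangle/\|d^\circ\|=(1+o_p(1))\sqrt\Psi$.

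Modify $d^\circ$ in three steps. Clip its entries at a large constant. Add a small constant $\zeta$ to the entries off $S$. Restore $ad=0$ by adding a vector $(\langle\beta,a_l\rangle)_{l\in S}$ on $S$.

By (A1), w.h.p. the entries stay bounded, and the total change is an arbitrarily small multiple of $\sqrt p$. After division by $\zeta$, we obtain $d\in\mathcal H\cap\ker a$ with

$$\langle\xi,d\rangle\ge(1+c)\sqrt M\,\|d\|.$$

If $0\notin N(\mathcal H\cap\ker a)$, some unit vector $q$ has $\max_d\langle q,Nd\rangle<0$, where $d$ ranges over $\mathcal H\cap\ker a$. By (F5), this has probability at most

$$2\,\mathbb P\Big(\max_d\{\langle\xi,d\rangle-\|\xi'\|\|d\|\}\le0\Big)\to0.$$

This proves the claim.

**Step 2: optimal dual vectors have small operator norm.** Let $\chi_l$ be the support function of the $l$-th interval of $\mathcal H$. Fix $\lambda>0$ and a vector $\beta$ with $\|\beta\|\le1$. Set $\ell_l(x)=\chi_l(x+\langle\beta,a_l\rangle)$. For $v\in\mathbb R^M$ with $\|v\|\le1$, define

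$$F(v)=\min_{q\in\mathbb R^M,\ \|q\|\le1}\Big\{\frac1p\sum_l\ell_l(\langle q,W_l\rangle)+\lambda\|q\|^2+\langle v,q\rangle\Big\}.$$

Let $\hat q$ be the unique minimizer at $v=0$. Constants in this step may depend on $\lambda$.

Write $F_{-l}$ and $q_{-l}$ for the value and minimizer with term $l$ omitted. Strong convexity gives

$$-\frac{L^2\|W_l\|^2}{4\lambda p^2}\le F(v)-F_{-l}(v)-\frac1p\ell_l(\langle q_{-l},W_l\rangle)\le0.$$

Hence $|F-F_{-l}|\le C(1+|\langle q_{-l},W_l\rangle|)/p$. Both $F_{-l}$ and $q_{-l}$ are independent of $W_l$. By Lemma 1(a), the increments of the Doob martingale of $F$ are conditionally subexponential at scale $C/p$. Bernstein's inequality for martingales yields

$$\mathbb P(|F(v)-\mathbb EF(v)|>x)\le2e^{-cpx^2},\qquad0<x\le1.\tag{A6}$$

For a unit vector $v$ and $0<\delta\le1$, strong convexity also gives

$$-\frac{\delta}{4\lambda}\le\frac{F(\delta v)-F(0)}\delta-\langle v,\hat q\rangle\le0.$$

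Take $\delta=n^{-1/8}$, and take $x=\delta^2$ in (A6). Then

$$\mathbb P\big(|\langle v,\hat q-\mathbb E\hat q\rangle|>Cn^{-1/8}\big)\le4e^{-cn^{3/2}}.\tag{A7}$$

The law of $\hat q$ is invariant under relabeling the samples. Therefore $\mathbb E\hat q$ is a multiple of $\mathbf 1$, and $P\mathbb E\hat q=0$.

Let $Q_P$ denote the matrix associated with $Pq$. Apply (A7) to the functionals $q\mapsto z^\top Q_Pz$, with $z$ in a $1/4$-net of the unit sphere of $\mathbb R^n$. Apply it also to a $1/2$-net of the unit sphere of $\mathcal E^\perp$. There are at most $9^n+5^n$ functionals in all. Thus w.h.p.

$$P\hat q\in\mathcal D,\qquad\|\hat q-P\hat q-\mathbb E\hat q\|\le Cn^{-1/8}.\tag{A8}$$

**Step 3: an approximate null vector.** Put $r_l=\langle\mathbb E\hat q,W_l\rangle$. These variables are independent and centered, have bounded variance, and are symmetric in the samples. By (A8) and Lemma 1(b),

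$$F(0)\ge\min_{q\in\mathcal D}\frac1p\sum_l\ell_l(\langle q,Z_l\rangle+r_l)-o_p(1).$$

For the Gaussian problem, use the vector $d$ from Step 1, chosen as a function of $N$ alone. W.h.p., for every $q$,

$$\sum_l\ell_l(\langle q,N_l\rangle+r_l)\ge\langle q,Nd\rangle+\langle\beta,ad\rangle+\langle d,r\rangle=\langle d,r\rangle=O_p(\sqrt p).$$

All the normalized minima are bounded in $L^2$, so these inequalities pass to expectations. Lemma 3 gives $\mathbb EF(0)\ge-o(1)$. By (A6), $F(0)\ge-o_p(1)$.

Removing the term $\lambda\|q\|^2$ lowers the minimum by at most $\lambda$, and $\lambda$ was arbitrary. The minimum is Lipschitz in $\beta$, which has dimension at most two. A finite net of values of $\beta$ therefore gives

$$\min_{\|q\|\le1,\ \|\beta\|\le1}\ \max_{d\in\mathcal H}\{\langle q,Wd\rangle+\langle\beta,ad\rangle\}\ge-o_p(p).$$

By the minimax theorem, some $d\in\mathcal H$ has $\|Wd\|+\|ad\|=o_p(p)$.

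**Step 4: an exact null vector.** Lemma 4(b) applies because $\Psi\le p$. By duality, the image of $[-1,1]^p$ under $d\mapsto(Wd,ad)$ contains a centered ball of radius $cp$. A correction of sup norm $o_p(1)$ therefore produces, w.h.p., a vector $d$ with

$$Wd=0,\qquad ad=0,\qquad d_{S^c}\ge\tfrac12,\qquad\|d\|_\infty\le L+1.$$

The equation $ad=0$ gives $\sum_ld_l/b_l=\sum_lm_ld_l/b_l=0$. Together with $Wd=0$, this implies $\sum_l(d_l/b_l)G_l=0$, both on and off the diagonal. Take $\theta_l'=\theta_l^*+\delta d_l/b_l$ for a small constant $\delta>0$. □

## Appendix 7 - Proof of Theorem 2

We have $\mathbb EG_l=(1-m_l)I+m_l\mathbf 1\mathbf 1^\top\succeq\gamma I$ and $0\preceq G_l\preceq nI$. Since $s\asymp n^2$, the matrix Chernoff inequalities give, w.h.p.,

$$G_{\theta^*}\succeq csI,\qquad\|\Pi G_{\theta^*}\Pi\|_{op}\le Cs.$$

Work on this event and on the event of Theorem 1(i).

Put $R=V^{1/2}$. By orthonormality, the Gram matrix of the noiseless responses is $G_{\theta^*}^2$. The inequality of Araki and Yamagami (1981) states that

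$$\|(XX^*)^{1/2}-(YY^*)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$

It shows that both $\|R-G_{\theta^*}\|_F$ and $\|R-A_{\theta^*}\|_F$ are at most $2\eta$. Since $\eta\le s$,

$$J(\theta^*)\le C\eta^2/s,\qquad\|\Pi R\Pi\|_{op}\le Cs,\qquad\operatorname{tr}R\le Cns.$$

Let $A=A_{\nu\hat\theta}$ and $D=A-R$. By Proposition 1, $\|A^{-1/2}D\|_F^2\le C\eta^2/s$. Writing $D=A^{1/2}(A^{-1/2}D)$ gives

$$\|\Pi D\|_F^2\le\|\Pi A\Pi\|_{op}\frac{C\eta^2}s\le(Cs+\|\Pi D\|_F)\frac{C\eta^2}s,$$

$$(\operatorname{tr}D)^2\le(\operatorname{tr}A)\frac{C\eta^2}s\le(Cns+|\operatorname{tr}D|)\frac{C\eta^2}s.$$

Hence $\|\Pi D\|_F\le C\eta$ and $|\operatorname{tr}D|\le C\sqrt n\,\eta$. The matrix

$$\Delta=G_{\nu\hat\theta}-G_{\theta^*}=D+(R-A_{\theta^*})$$

satisfies the same two bounds. Inequality (4) gives $\|\nu\hat\theta-\theta^*\|\le C\eta/n$. Once this is below $\gamma/2$, thresholding returns $S$. □

## Appendix 8 - Proof of Theorem 3

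Regard the centered matrices as operators on $\mathbf 1^\perp$. Put

$$\omega=\sum_l\theta_l^*\tau_l,\qquad X=\sum_l\theta_l^*(\Pi G_l\Pi-\tau_lI).$$

By Lemma 1(d), w.h.p. $\omega\asymp s$. The summands of $X$ are independent, centered and traceless, with Frobenius norm at most $Cn$. By permutation invariance, the expected square of each summand is scalar, so its operator norm is at most $Cn$. A second-moment bound and the matrix Bernstein inequality give

$$\|X\|_F=O_p(s),\qquad\|X\|_{op}=O_p\big(\sqrt{sn\log n}\big).$$

Given the covariates, $\Pi V\Pi/\kappa$ is the sample covariance of $\kappa$ independent Gaussian vectors with covariance $(\omega+\sigma^2)I+X$. Its sampling error $\Xi$ therefore satisfies $\mathbb E\|\Xi\|_F^2\le Cn^2s^2/\kappa$.

Let $\Xi_0$ be the traceless part of $\Xi$. Then

$$\lambda_1=\omega+\sigma^2+\frac{\operatorname{tr}\Xi}{n-1},\qquad E:=\frac{\Pi V\Pi}{\kappa\lambda_1}-I=\frac{X+\Xi_0}{\lambda_1}.$$

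Set $R=2(I+E)^{1/2}$ and $A=I+\sum_l\theta_lK_l/\lambda_1$. As in Appendix 1, the profile objective equals

$$\frac{\kappa\lambda_1}4\,\|A^{-1/2}(R-A)\|_F^2$$

plus a constant. At the weights $\theta_l=\theta_l^*\tau_l$, the matrix $A$ is

$$A_*=2I+\frac X{\lambda_1}+\frac{\omega-\lambda_1}{\lambda_1}I.$$

For $x\ge-1$ we have $|2\sqrt{1+x}-2-x|\le x^2$. Hence

$$\delta:=\|R-A_*\|_F\le\|E\|_{op}\|E\|_F+\frac{C(\|\Xi\|_F+\sigma^2\sqrt n)}{\lambda_1}=O_p\Big(\frac n{\sqrt\kappa}+\sqrt{\frac{\log n}n}\Big).$$

Let $\hat A$ be the optimal matrix. Since $A_*\succeq I$, optimality gives $\|\hat A^{-1/2}(R-\hat A)\|_F\le\delta$. It follows that

$$\|R-\hat A\|_F^2\le\big(\|R\|_{op}+\|R-\hat A\|_F\big)\delta^2.$$

Thus w.h.p. $\|\hat A-A_*\|_F\le C\delta$. For $\Delta=G_{\tilde\theta}-G_{\theta^*}$, this means $\|\Pi\Delta\Pi\|_F\le C\delta s$.

All $m_l$ are equal, and $1-m_l\ge\gamma$. So (A5) and Lemma 1(d) give

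$$|\operatorname{tr}\Delta|/n\le C\|\Pi\Delta\Pi\|_F+o_p(n)\|\tilde\theta-\theta^*\|.$$

Substituting into (4) yields $\|\tilde\theta-\theta^*\|\le C\delta s/n\le C\delta\|\theta^*\|$ w.h.p. Finally, the number of indices misclassified at the cutoff $\gamma/2$ is at most $4\gamma^{-2}\|\tilde\theta-\theta^*\|^2=o_p(s)$. □
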